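# Poisson Learning Is Consistent on Well-Clustered Graphs, and No Nonlinear Averaging Rule Is

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which local averaging rules can classify a clustered graph from a fixed number of random labels per class. We consider all rules that depend only on the transition probabilities and the values at neighboring vertices, commute with affine changes of the values, satisfy the maximum principle, and have at most one solution to each Dirichlet problem. Among these, only the weighted mean can succeed on all well-clustered graphs. Every other rule, including Lipschitz learning and the $p$-Laplacian for $p\in(1,\infty)\setminus\{2\}$, fails on some pair of weighted expanders joined by a polynomially small cut, whatever decision threshold is used. For the $p$-Laplacian the graphs can be unweighted, and the two classes are ranked in the wrong order. In the positive direction, we bound the degree-weighted error of Poisson learning on every connected graph. For two balanced classes with one label each, the bound is optimal up to a constant. Finally, we show that the decisions of Poisson learning are the only consistent ones among linear methods with one label per class whose sources and offsets depend only on the degrees of the labels.

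## 1. Introduction

Graph-based semi-supervised learning spreads a few known labels over a similarity graph. The classical method, Laplace learning (Zhu et al., 2003), makes the value at each unlabeled vertex the weighted mean of the neighboring values. When labels are scarce, the result is nearly constant (Nadler et al., 2009).

Two remedies have received particular attention. The first replaces the mean by a nonlinear average, as in $p$-Laplace and Lipschitz learning (Kyng et al., 2015; El Alaoui et al., 2016; Calder, 2018; Slepčev & Thorpe, 2019). The second is *Poisson learning* (Calder et al., 2020), which keeps the mean and turns the labels into point sources. Calder et al. observed that it is more accurate than $p$-Laplace learning with one label per class. They argued that it works by reading the labels from random walks before these walks forget their origin, and they also formulated an $\ell^p$ version.

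Most of the theory for these methods concerns continuum limits. For Poisson learning such a limit was proved by Bungert et al. (2024). A nondegenerate limit does not by itself imply correct classification, and the advantage of Poisson learning has been questioned (Nguyen, 2022). Conversely, the known degeneracy of $p$-Laplace learning for $p$ below the dimension does not show that the solution is useless, since a nearly constant function can still order the vertices correctly.

Accuracy guarantees are known for other linear methods. The closest is due to Allen-Zhu et al. (2013), who recover a well-connected cluster from a random seed using PageRank tuned to the mixing time of the cluster. Hoffmann et al. (2020) treat probit and one-hot methods on nearly disconnected graphs, with a parameter matched to the cut. De Lara & Bonald (2020) treat centered Laplace learning on a block model. To our knowledge, it was not known whether nonlinear averaging can recover arbitrary well-separated expanders from a few labels.

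We show that it cannot. **The weighted mean is the only averaging rule, in the sense of Section 2.2, that can classify all well-clustered graphs from a fixed number of labels, and Poisson learning does so with no parameter to tune.** The reason is reciprocity. The linear Green's function is symmetric, so current from a typical label rarely crosses a sparse cut before spreading over its own class. For $p\ne2$ we construct a ratchet that drives most of the current across the cut.

Section 2 states the results, and Section 3 constructs the counterexamples. The proofs are in the appendix.

## 2. Consistency with few labels

Let $X$ be a connected graph with $n$ vertices, symmetric weights $w_{xy}\ge0$ and no self-loops. We write
$$d_x=\sum_y w_{xy},\qquad \operatorname{vol}(E)=\sum_{x\in E}d_x,\qquad w(E,E')=\sum_{x\in E,\,y\in E'}w_{xy}.$$
The random walk has transition matrix $P(x,y)=w_{xy}/d_x$ and invariant distribution $\pi(x)=d_x/\operatorname{vol}(X)$. The Laplacian is $\mathcal Lu(x)=\sum_yw_{xy}(u(x)-u(y))$.

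The vertices are partitioned into classes $S_1,\dots,S_k$, with $k\ge2$. Set $\pi_S=\pi(\cdot\,|\,S)$ and $\pi_*=\min_i\pi(S_i)$. From each class $S_i$ we observe a multiset $\Gamma_i$ of $m$ labeled vertices, all drawn independently, with law $\pi_{S_i}$. The *error* of a classifier is the $\pi$-measure of the misclassified vertices.

Poisson learning solves
$$\mathcal Lu_i=\sum_{a\in\Gamma_i}\mathbf 1_a-\frac1k\sum_{j=1}^k\sum_{a\in\Gamma_j}\mathbf 1_a,\qquad \sum_x\pi(x)u_i(x)=0,\tag{2.1}$$
and assigns $x$ to the class maximizing $u_i(x)$. We count ties as errors.

The *cut fraction* is
$$\Phi=\frac1{\operatorname{vol}(X)}\sum_i w(S_i,X\setminus S_i).$$
The classes have *conductance at least* $h\in(0,1]$ if
$$w(E,S_i\setminus E)\ge h\min\{\operatorname{vol}(E),\operatorname{vol}(S_i\setminus E)\}\quad\text{for all } i \text{ and } E\subset S_i.$$
A sequence of graphs is *well-clustered* if $k$ is fixed, $\pi_*$ and $h$ are bounded away from zero, and $\Phi\log n\to0$. For fixed $k$ and $m$, a method is *consistent* if its expected error tends to zero along every such sequence. This definition involves only cuts and volumes.

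### 2.1. Random walks and the accuracy of Poisson learning

Let $H_t=e^{-t(I-P)}$ be the transition kernel of the continuous-time walk, and define
$$\delta=\inf_{t>0}\ \sum_{i=1}^k\sum_{x\in S_i}\pi(x)\,\|H_t(x,\cdot)-\pi_{S_i}\|_{TV}.\tag{2.2}$$
Thus $\delta$ is small if, at some time, a typical walk has forgotten its starting vertex but remembers its class. Poisson learning does not need to know that time.

**Theorem 2.1.** *On every connected graph, for every partition, Poisson learning with $m$ labels per class satisfies*
$$\mathbb E[\mathrm{error}]\le 58\,m\,\delta/\pi_*.$$

**Corollary 2.2.** *If the classes have conductance at least $h$, then $\delta\le3\Phi h^{-2}\log(n/\Phi)$. In particular, Poisson learning is consistent for every fixed $k$ and $m$.*

**Remark 2.3.** For two balanced classes and $m=1$, no algorithm improves the worst-case order $\delta$. Join two cliques of size $N$ by one edge. Define the classes by exchanging random subsets of size $\lfloor\varepsilon N\rfloor$ between the cliques, where $\varepsilon<1/2$. Taking $t=\log N$ gives $\delta\le2\varepsilon+o(1)$. Given the labels, each unlabeled vertex has been exchanged with probability $\varepsilon+o(1)$. Every algorithm therefore has expected error at least $\varepsilon-o(1)$.

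### 2.2. Nonlinear averaging rules

An *averaging rule* $M$ assigns a real number $M(q,t)$ to every finite unordered list of pairs $(q_l,t_l)$, where $q_l>0$, $\sum_lq_l=1$ and $t_l\in\mathbb R$. We write $Mu(x)$ for its value on the list $(P(x,y),u(y))$, indexed by the neighbors $y$ of $x$. We call $u$ *$M$-harmonic* at $x$ if $u(x)=Mu(x)$. We require three properties.

- **(R1)** $M(q,at+b)=aM(q,t)+b$ for all real $a,b$.
- **(R2)** $\min_l t_l\le M(q,t)\le\max_l t_l$.
- **(R3)** On any finite connected weighted graph, a function that is $M$-harmonic outside a nonempty set is determined by its values on that set.

For $1<p<\infty$, let $M_p(q,t)$ be the minimizer of $s\mapsto\sum_lq_l|t_l-s|^p$. This is an averaging rule, and $M_2$ is the weighted mean. A function is $M_p$-harmonic at $x$ exactly when $\mathcal L_pu(x)=0$, where
$$\mathcal L_pu(x)=\sum_yw_{xy}\psi(u(x)-u(y)),\qquad\psi(s)=|s|^{p-2}s.$$
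We call $w_{xy}\psi(u(x)-u(y))$ the *current* from $x$ to $y$.

Other examples are weighted Lipschitz learning (Kyng et al., 2015) and the game-theoretic rules given by convex combinations of the mean and the midrange.

Now let $k=2$. An *$M$-extension* of the labels is any $u:X\to\mathbb R$ such that
$$u=Mu\ \text{ off }\Gamma_1\cup\Gamma_2,\qquad u\ge Mu\ \text{ on }\Gamma_1,\qquad u\le Mu\ \text{ on }\Gamma_2.$$
For the rules just listed, this includes the solution with hard constraints $u=\pm1$. It also includes $p$-Poisson learning with arbitrary source strengths of the correct signs. A *threshold classifier* assigns $\{u>\tau\}$ to class 1 and its complement to class 2.

**Theorem 2.4.** *Let $M\ne M_2$ be an averaging rule, and fix $m\ge1$ and $\varepsilon>0$. There are $c>0$ and arbitrarily large weighted graphs, with two classes of equal volume, conductance at least $c$ and $\Phi\le n^{-c}$, on which the following holds with probability at least $1-\varepsilon$. Every threshold classifier of every $M$-extension has error at least $1/5$.*

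*If $M=M_p$ with $p\ne2$, the graphs can be taken unweighted, and $1/5$ can be replaced by $1/2-\varepsilon$.*

The extension and the threshold may even be chosen with knowledge of the true classes. On the same graphs, Poisson learning has expected error $O(n^{-c}\log n)$. Since Poisson learning thresholds the $M_2$-extension $u_1-u_2$, we obtain our main conclusion.

**Corollary 2.5.** *Fix $k=2$ and $m\ge1$. An averaging rule $M$ admits a consistent choice of $M$-extensions and thresholds if and only if $M$ is the weighted mean.*

### 2.3. The choice of sources

Once the equation is linear, it remains to choose the sources and the additive constants. Let $m=1$ and $\Gamma_j=\{x_j\}$. A *linear source method* solves
$$\mathcal Lu_i=\sum_{j=1}^kA_{ij}\mathbf 1_{x_j},\qquad\sum_x\pi(x)u_i(x)=\beta_i,$$
and assigns $x$ to the class maximizing $u_i(x)$. The matrix $A$ has zero row sums. Otherwise $A$ and $\beta$ are arbitrary functions of the degrees $(d_{x_1},\dots,d_{x_k})$.

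**Theorem 2.6.** *A linear source method is consistent if and only if it makes the same decisions as Poisson learning on every graph.*

For example, Calder et al. (2020, Section 2.3) derive from Laplace learning a variant with degree-weighted sources, and report that it performs slightly worse than (2.1). The proof of Theorem 2.6 shows that this variant is inconsistent when $k\ge3$.

## 3. Construction of the counterexamples

A *tower* is a connected weighted graph with two nonadjacent terminals, the *foot* $o$ and the *tip* $o'$. The other vertices form its interior $I$. A sequence of towers $\mathcal T_r$, defined for large $r$, is a *tower family* if, with positive constants independent of $r$:

- **(T1)** $\mathcal T_r$ has at most $e^{Cr}$ vertices.
- **(T2)** $d_{o'}\le Ce^{-cr}\operatorname{vol}(\mathcal T_r)$.
- **(T3)** $w(E,(I\cup\{o\})\setminus E)\ge c\operatorname{vol}(E)$ for all $E\subset I$.

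To form the *double* of $\mathcal T_r$, take two vertices $o_1,o_2$, called hubs. Attach $2^r$ copies of $\mathcal T_r$ with foot $o_1$ and tip $o_2$, and $2^r$ copies with foot $o_2$ and tip $o_1$. The class $S_i$ consists of $o_i$ and the interiors of the copies with foot $o_i$.

The classes have equal volume. For $E\subset S_i$, apply (T3) in each copy to whichever of $E$ and $S_i\setminus E$ omits the hub. This bounds the conductance from below. Only edges at tips cross between classes, so (T1) and (T2) give $\Phi\le n^{-c'}$ for some $c'>0$ and all large $r$. Thus doubles have the graph properties required in Theorem 2.4.

Outside the family $M_p$, a tip of exponentially small weight can control a fixed fraction of the tower.

**Proposition 3.1.** *Suppose the averaging rule $M$ is not $M_p$ for any $p\in(1,\infty)$. There are a tower family, functions $U_r$ and interior sets $Y_r$ such that:*

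1. *$U_r$ is $M$-harmonic in the interior, $U_r(o)=0$ and $U_r(o')=1$;*
2. *$\operatorname{vol}(Y_r)\ge c\operatorname{vol}(\mathcal T_r)$, and $U_r$ equals a constant $s_r\in[1/2,1]$ on $Y_r$.*

For $M_p$, conservation of current rules this out, so we act on the current emitted by a single label. The *ratchet* has parameters $\{a,b\}=\{1,2\}$, $\theta\in[1/2,1)$ and integers $D,J\ge2$.

We use the large-girth construction of Margulis (1982). Choose $2D$ free generators of a subgroup of $SL_2(\mathbb Z)$, and split them into sets $\Sigma_0,\Sigma_1$ of size $D$. Words of length at most $2J+1$ have entries of size $e^{O(J)}$. Hence there is $N\le e^{C(D)J}$ such that no nontrivial reduced word of that length is the identity in $\Omega=SL_2(\mathbb Z/N\mathbb Z)$.

The ratchet has a *cell* $(i,\omega)$ for each level $1\le i\le r$ and each $\omega\in\Omega$. Set $c_i=a\theta^i$ for odd $i$ and $c_i=b\theta^i$ for even $i$.

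- For odd $i$, a cell consists of a lower and an upper vertex, joined by an *inner edge* of weight $\theta^i$.
- For even $i$, a cell is one vertex, which is both lower and upper.
- For $2\le i\le r$, *bundle $i$* joins the upper vertex of $(i-1,\omega)$ to the lower vertex of $(i,\omega\sigma)$ with weight $c_i/D$, for every $\omega\in\Omega$ and $\sigma\in\Sigma_{i\bmod2}$.
- Bundle $1$ joins $o$ to each lower vertex of level $1$, with weight $c_1$. Bundle $r+1$ joins each upper vertex of level $r$ to $o'$, with weight $c_{r+1}$.

A nonbacktracking walk on cells spells a reduced word. So the graph of cells, without the terminals, has no cycle of length at most $2J+1$.

The weights decrease toward the tip, and the random walk drifts toward the foot. Nonlinear current does the opposite.

**Proposition 3.2.** *Let $p\in(1,\infty)\setminus\{2\}$. There are $a,b,D,i_0,C_1$ and $\theta_0<1$, depending only on $p$, with the following property. Let $\theta\in[\theta_0,1)$, let $r$ be large, and set $J=C_1r$. Suppose $x$ has level at least $i_0$ and*
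$$\mathcal L_pv=\mathbf 1_x\ \text{ in the interior},\qquad v(o)=v(o')=0.$$
*Then at least $2/3$ of the unit current enters $o'$, and at most $1/3$ enters $o$.*

In the double, a typical label therefore feeds the hub of the opposite class.

## 4. Conclusion

Among rules satisfying (R1)–(R3), linearity is necessary and sufficient for classifying all well-clustered graphs from a fixed number of labels. Poisson learning achieves this, with an error bound valid on every connected graph.

The counterexamples have unbounded degrees and are not sampled from a fixed manifold, so they do not conflict with the continuum theory of $p$-Laplace learning. We leave open whether bounded-degree counterexamples exist. Our uniqueness results do not cover spectral clustering, higher-order operators or label-dependent reweighting. Theorem 2.6 also does not cover sources computed from the whole graph.

## A. Proofs

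### A.1. Proofs for Section 2.1

Let $G(x,\cdot)$ be the solution of $(I-P)G(x,\cdot)=\mathbf 1_x/\pi(x)-1$ with $\pi$-mean zero. Reversibility gives $G(x,y)=G(y,x)$. The solution of (2.1) therefore satisfies
$$\operatorname{vol}(X)\,(u_i(x)-u_j(x))=\sum_{a\in\Gamma_i}G(x,a)-\sum_{a\in\Gamma_j}G(x,a).\tag{A.1}$$

Fix $t>0$ and a class $S$. Define
$$\delta_S=\sum_{x\in S}\pi_S(x)\|H_t(x,\cdot)-\pi_S\|_{TV},\qquad B=\{x\in S:\|H_t(x,\cdot)-\pi_S\|_{TV}\le\tfrac18\}.$$
Markov's inequality gives $\pi_S(B)\ge1-8\delta_S$. We work with the kernel
$$K=(I+t(I-P))^{-1}=\int_0^\infty e^{-s}H_{st}\,ds.$$
It is a reversible Markov kernel with strictly positive entries. Set $g_x=G(x,\cdot)/t$ and $k_x(y)=K(x,y)/\pi(y)$. Since $I-K=tK(I-P)$,
$$(I-K)g_x=k_x-1.\tag{A.2}$$

**Lemma A.1.** *We have $\sum_{x\in S}\pi_S(x)K(x,S^c)\le\delta_S$. If $\delta_S\le1/16$, then $K(x,y)>\pi_S(y)/24$ for all $x,y\in B$.*

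*Proof.* Let $\ell(s)=\sum_{x\in S}\pi_S(x)H_s(x,S^c)$. By the spectral theorem, $\ell$ is a nonnegative combination of functions $1-e^{-\lambda s}$ with $\lambda\ge0$. It is therefore nondecreasing and concave. Jensen's inequality gives $\int_0^\infty e^{-s}\ell(st)\,ds\le\ell(t)\le\delta_S$, which is the first claim.

For the second we adapt the doubling argument of Aldous & Diaconis (1987). For $x\in B$, let $f_x(z)=\min\{H_t(x,z)/\pi_S(z),1\}$ on $S$, and let $f_x=0$ off $S$. The $\pi_S$-mean of $1-f_x$ is at most $1/8$.

Run the walk $(X_s)$ from $X_0\sim\pi_S$. The law of $X_s$ is bounded above by $\pi/\pi(S)$. For $x,y\in B$ and $0\le s\le t$, reversibility gives
$$\frac{H_{2t+s}(x,y)}{\pi_S(y)}\ge\mathbb E[f_x(X_0)f_y(X_s)]\ge1-\frac18-\frac18-\ell(s)\ge\frac12.$$
Integrating over these times gives $K(x,y)/\pi_S(y)\ge(e^{-2}-e^{-3})/2>1/24$. ∎

**Lemma A.2.** *Assume $\delta_S\le1/16$, and let $x,a$ be independent with law $\pi_S$. For every $z\in X$,*
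$$\mathbb E\big[\mathbf 1_{\{x,a\in B\}}(g_x(z)-g_x(a))_+\big]\le49/\pi(S).$$

*Proof.* We use Nummelin's splitting (Nummelin, 1984). Put $\beta=\pi_S(B)/24$ and
$$Q(y,y')=K(y,y')-\beta\mathbf 1_B(y)\pi_B(y').$$
By Lemma A.1, $Q$ has positive entries. It is self-adjoint in $\ell^2(\pi)$, and $Q1=1-\beta\mathbf 1_B$. Hence $Z=\sum_{j\ge0}Q^j$ converges, has nonnegative entries, and satisfies $Z\mathbf 1_B=1/\beta$.

By (A.2), $(I-Q)g_x$ equals $k_x-1$ plus a multiple of $\mathbf 1_B$. Thus $g_x$ differs from $Zk_x-Z1$ by a constant, and
$$(g_x(z)-g_x(a))_+\le Zk_x(z)+Z1(a).$$
Self-adjointness gives $\mathbb E_{a\sim\pi_B}Z1(a)=1/(\beta\pi(B))$. Also,
$$\mathbb E_{x\sim\pi_B}Zk_x=\frac{ZK\mathbf 1_B}{\pi(B)}=\frac{ZQ\mathbf 1_B+\beta Z\mathbf 1_B}{\pi(B)}\le\frac{1/\beta+1}{\pi(B)}.$$
Add these bounds and multiply by $\pi_S(B)^2$. The result is $(48+\pi_S(B))/\pi(S)$. ∎

*Proof of Theorem 2.1.* We show that $x\sim\pi_S$, drawn independently of the labels, is misclassified with probability at most $58m\delta_S/\pi_*$. Averaging over classes and taking the infimum over $t$ then proves the theorem. The bound is trivial if $\delta_S>1/16$, so assume otherwise.

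Let $a_1,\dots,a_m$ be the labels in $S$, and let $\mathcal A$ be the event that these and $x$ all lie in $B$. Then $\mathbb P(\mathcal A^c)\le8(m+1)\delta_S$. Define
$$s=\frac1m\sum_{l=1}^m g_x(a_l),\qquad F=(g_x-s)_+,\qquad E=\{y\notin S:g_x(y)\ge s\}.$$
By (A.1), if $x$ is misclassified, then some label of another class lies in $E$.

On $E$ we have $KF-F\ge Kg_x-g_x=1-k_x$. On the rest of $S^c$ we have $F=0$, so $KF-F\ge0$. Sum over $S^c$ against $\pi$. By reversibility, the terms with both endpoints in $S^c$ cancel, and we obtain
$$\pi(E)-K(x,S^c)\le\sum_{y\notin S,\,z\in S}\pi(y)K(y,z)(F(z)-F(y))\le\sum_{z\in S}\pi(z)K(z,S^c)F(z).$$
Convexity of the positive part and Lemma A.2 give $\mathbb E[\mathbf 1_{\mathcal A}F(z)]\le49/\pi(S)$. Lemma A.1 now yields $\mathbb E[\mathbf 1_{\mathcal A}\pi(E)]\le50\delta_S$.

The labels of the other classes are independent of $(x,a_1,\dots,a_m)$. The conditional probability that one of them lies in $E$ is at most $m\pi(E)/\pi_*$. Since $\pi_*\le1/2$, the misclassification probability is at most
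$$8(m+1)\delta_S+50m\delta_S/\pi_*\le58m\delta_S/\pi_*.\qquad∎$$

*Proof of Corollary 2.2.* Couple the walk with the walk whose jumps between classes are suppressed. From a stationary start, they separate by time $t$ with probability at most $\Phi t$.

On a class $S$, the second walk is reversible for $\pi_S$. By Cheeger's inequality (Sinclair & Jerrum, 1989), its spectral gap is at least $h^2/2$. Its total variation distance from $\pi_S$, starting at $x$, is thus at most $\frac12\pi_S(x)^{-1/2}e^{-th^2/2}$. Averaging and using Cauchy–Schwarz gives
$$\delta\le\Phi t+\tfrac12\sqrt n\,e^{-th^2/2}.$$
Take $t=2h^{-2}\log(n/\Phi)$. ∎

### A.2. Proofs for Section 2.3

*Proof of Theorem 2.6.* Sufficiency is Corollary 2.2. For necessity, fix positive degrees $d_1,\dots,d_k$, and hence $A$ and $\beta$. Fix also numbers $\kappa_{jl}=\kappa_{lj}>0$ for $j\ne l$.

Take $N$ vertices per class. Join every vertex of $S_j$ to every vertex of $S_l$ with weight $\kappa_{jl}N^{-3/2}$. Within $S_j$, use a common weight $w_j$, chosen so that every degree is $d_j$. As $N\to\infty$, this is a well-clustered sequence.

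Fix $i\ne i'$, and set $u=u_i-u_{i'}$ and $f_j=A_{ij}-A_{i'j}$. Let $z\in\mathbb R^k$ solve
$$\sum_{l\ne j}\kappa_{jl}(z_j-z_l)=f_j,\qquad\sum_jd_jz_j=0.\tag{A.3}$$
Summing the equation for $u$ over each class shows that the mean of $u$ on $S_j$ is $\beta_i-\beta_{i'}+N^{-1/2}z_j$. For $x,y\in S_j$,
$$\mathcal Lu(x)-\mathcal Lu(y)=(d_j+w_j)(u(x)-u(y)).$$
So all unlabeled vertices of $S_j$ have the same value, which is within $O(1/N)$ of that mean. Consistency requires this value to be positive for $j=i$ and negative for $j=i'$, for all large $N$. Thus $\beta_i=\beta_{i'}$, $f\ne0$ and $z_i\ge0\ge z_{i'}$.

Suppose $f_j\ne0$ for some $j\notin\{i,i'\}$. Give all pairs containing $j$ a weight $\kappa\to0$ in (A.3), and give the other pairs weight $1$. Every edge current in (A.3) is at most $\sum_l|f_l|$, so $z_l-z_i$ stays bounded for $l\ne j$. The equation at $j$ forces $|z_j-z_i|\to\infty$. The normalization then forces $|z_i|\to\infty$. This contradicts $z_i\ge0\ge z_{i'}$, because $z_i-z_{i'}$ is bounded.

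Hence $f=s(\mathbf e_i-\mathbf e_{i'})$ with $s\ne0$. Since $f\cdot z>0$ by (A.3), we have $s>0$. On every graph, $u_i-u_{i'}$ is therefore a positive multiple of the corresponding difference in Poisson learning. ∎

### A.3. Proofs for Section 3

The constants implicit in $\asymp$ are independent of $r$.

**Lemma A.3.**

*(a) Suppose the towers $\mathcal T_r$ satisfy (T1), and each carries a random simple path $o=z_0,z_1,\dots,z_L=o'$ of deterministic length $L\ge r$. Suppose each edge $e$ can occur at only one position $l(e)$, and that*
$$w_e\asymp\kappa_r\,\vartheta^{l(e)}\,\mathbb P(e\text{ is on the path})$$
*for some $\kappa_r>0$ and a fixed $\vartheta\in(0,1)$. Then $\mathcal T_r$ is a tower family.*

*(b) A tower family remains one after attaching $e^{O(r)}$ leaves to $I\cup\{o\}$, provided the weight added at each vertex of $I$ is at most a constant times its degree.*

*Proof.* (a) Rescale so that $\kappa_r=1$. Then $\operatorname{vol}(\mathcal T_r)\asymp1$ and $d_{o'}\asymp\vartheta^L$, which gives (T2). For $E\subset I$, let $l_*$ be the first index with $z_{l_*}\in E$, or $\infty$ if there is none. Then
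$$\operatorname{vol}(E)\le C\,\mathbb E\sum_{l:\,z_l\in E}\vartheta^l\le C'\,\mathbb E\,\vartheta^{l_*}\le C''\,w(E,(I\cup\{o\})\setminus E).$$
The last inequality holds because the edge at position $l_*$ enters $E$ from $(I\cup\{o\})\setminus E$.

(b) Only (T3) needs checking. A leaf in $E$ whose neighbor is outside $E$ contributes its whole volume to the boundary. The rest of $E$ has volume at most a constant times the original volume of $E\cap I$. Apply the original (T3) to $E\cap I$. ∎

*Proof of Proposition 3.1.* Consider a vertex with two neighbors, with edge weights in the ratio $1:\lambda$ and values $t,t'$. By (R1) and (R2), the rule returns $t+\mu(\lambda)(t'-t)$ for some $\mu(\lambda)\in[0,1]$.

If $\mu(\lambda)\in\{0,1\}$, the vertex copies one of its neighbors. We could then weight a path of three edges so that its two middle vertices copy each other, contradicting (R3). So $0<\mu(\lambda)<1$, and a value $s$ is $M$-harmonic at the vertex exactly when
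$$t'-s=\rho(\lambda)(s-t),\qquad\rho=(1-\mu)/\mu>0.\tag{A.4}$$
Exchanging the neighbors gives $\rho(1/\lambda)=1/\rho(\lambda)$. Hence the finite sums of vectors $(\log\lambda,\log\rho(\lambda))$ form a subgroup of $\mathbb R^2$.

**Case 1: the subgroup meets the open negative quadrant.** There are $\lambda_1,\dots,\lambda_j$ with $\prod_l\lambda_l<1$ and $\prod_l\rho(\lambda_l)<1$. Extend this list periodically. Take a path of $rj$ edges, with weights and increments defined by
$$w_1=\Delta_1=1,\qquad w_{l+1}=\lambda_lw_l,\qquad\Delta_{l+1}=\rho(\lambda_l)\Delta_l.$$
Both sequences decay geometrically, up to bounded factors. Lemma A.3 gives a tower family.

By (A.4), the function with increments $\Delta_l$ is $M$-harmonic. Normalize it to run from $0$ to $1$. Since $\sum_l\Delta_l<\infty$, it is at least $1/2$ at a vertex whose position is independent of $r$. Let $Y_r$ consist of this vertex.

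If Case 1 fails, the subgroup lies in a line, because a lattice of rank two meets every open quadrant. Then $\rho(\lambda)=\lambda^{-\alpha}$ for some $\alpha\ge0$.

**Case 2: $\alpha=0$.** Take the path $o,z,o'$ with weights $1$ and $2^{-r}$. This is a tower family, and $U_r(z)=1/2$. Set $Y_r=\{z\}$.

**Case 3: $\alpha>0$.** Put $p=1+1/\alpha$. Equation (A.4) now says that vertices with two neighbors conserve $p$-current. Since $M\ne M_p$, there is a list $(q,t)$ with
$$M(q,t)=0,\qquad\sum_lq_l\psi(t_l)\ne0,\qquad|t_l|<1.$$

We first check that $t$ has entries of both signs. Otherwise we may assume $t\ge0$. Join a center $z$ to vertices $y_l$ with weights $q_l$. When $t_l>0$, also join $y_l$ to a boundary vertex $z'$, with weight $q_l(t_l/(1-t_l))^{p-1}$. The function with values $0,t_l,1$ at $z,y_l,z'$ is $M$-harmonic off $z'$. So is the constant $1$, contradicting (R3).

Let $\mathcal U=\{l:t_l>0\}$, $\mathcal D=\{l:t_l<0\}$ and $f_l=q_l|t_l|^{p-1}$. Let $F_+$ and $F_-$ be the sums of $f_l$ over $\mathcal U$ and $\mathcal D$. Replacing $t$ by $-t$ if necessary, assume $F_+<F_-$. Choose $\gamma\in(0,1)$ with
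$$\vartheta:=F_+/(F_-\gamma^{p-1})<1.$$

We arrange copies of this list in a butterfly network. For $1\le i\le r$, the *junctions* of level $i$ are the words in $\mathcal U^{i-1}\times\{*\}\times\mathcal D^{r-i}$.

For $0\le i\le r$, each word $\omega\in\mathcal U^i\times\mathcal D^{r-i}$ defines a *strand*, which is a path of three edges. It starts at the junction obtained by replacing $\omega_i$ by $*$, or at $o$ if $i=0$. It ends at the junction obtained by replacing $\omega_{i+1}$ by $*$, or at $o'$ if $i=r$.

Define a function $U$ with $U(o)=0$ by prescribing its increments along each strand. The first is $\gamma^i|t_{\omega_i}|$, the last is $\gamma^{i+1}|t_{\omega_{i+1}}|$, and the three sum to $3\gamma^i$. Here $|t_{\omega_0}|=|t_{\omega_{r+1}}|=1$ by convention. All three increments are comparable to $\gamma^i$, and every junction of level $i$ has the value $3(1+\gamma+\dots+\gamma^{i-1})$.

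Give an edge of the strand $\omega$ with increment $\Delta$ the weight
$$\Delta^{1-p}\prod_{j=1}^rf_{\omega_j}.$$
Current is constant along each strand, so $U$ is $M$-harmonic at its two middle vertices.

At a junction of level $i$, filling the $*$ with a letter $l$ gives an edge of weight $\kappa q_l$, where $\kappa$ depends only on the junction. The value of $U$ at the other end of this edge differs from that at the junction by $\gamma^it_l$. For each $l$ with $t_l=0$, attach a leaf of weight $\kappa q_l$ carrying the value of the junction. By (R1), $U$ is then $M$-harmonic at all junctions and leaves.

To apply Lemma A.3, draw independent letters $\xi_j\in\mathcal U$ with law $f/F_+$ and $\xi_j'\in\mathcal D$ with law $f/F_-$. The strands $(\xi_1,\dots,\xi_i,\xi'_{i+1},\dots,\xi'_r)$, for $0\le i\le r$, form a path from $o$ to $o'$. The weight of an edge in a strand of level $i$ is comparable to $F_-^r\vartheta^i$ times the probability of using it. We thus have a tower family.

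Finally, $U_r=U/U(o')$ is at least $1-\gamma^i$ on the junctions of level $i$. Fix $i$ with $\gamma^i\le1/2$, and let $Y_r$ be the set of these junctions. It carries a fraction of the volume bounded away from zero. ∎

*Proof of Proposition 3.2.* Put $\alpha=1/(p-1)\ne1$. The solution $v$ exists and is unique by strict convexity, and the maximum principle gives $0\le v\le v(x)$.

Root the graph of cells at the cell of $x$, and call distance from the root *depth*. Cells in other components have infinite depth. Up to depth $J$ the graph is a tree, so we can speak of parents and children.

**1. A reference chain.** Write $\hat s=(1+s^{-\alpha})^{-1/\alpha}$. This is the effective weight of two edges of weights $1$ and $s$ in series. Define
$$(T_i^+,T_i^-)=\begin{cases}\left(\dfrac{\hat b}{a+\hat b},\ \dfrac{\hat a}{b+\hat a}\right),& i\text{ odd},\\[2ex]\left(\dfrac a{a+b},\ \dfrac b{a+b}\right),& i\text{ even}.\end{cases}$$
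The states $(i,\uparrow)$ and $(i,\downarrow)$ record a crossing of bundle $i$ and its direction. The reference chain moves as follows:

- from $(i,\uparrow)$ to $(i+1,\uparrow)$ with probability $T_i^+$, and otherwise to $(i,\downarrow)$;
- from $(i+1,\downarrow)$ to $(i,\downarrow)$ with probability $T_i^-$, and otherwise to $(i+1,\uparrow)$.

We compute
$$\zeta:=\frac{T_1^-T_2^-}{T_1^+T_2^+}=\frac{1/a+1/\hat b}{1/b+1/\hat a}.$$
We have $1/\hat s-1/s=\varphi(1/s)$, where $\varphi(z)=(1+z^\alpha)^{1/\alpha}-z$. Its derivative $\varphi'(z)=(1+z^{-\alpha})^{1/\alpha-1}-1$ never vanishes, because $\alpha\ne1$. Hence $\zeta\ne1$. This is the only use of $p\ne2$. Exchanging $a$ and $b$ inverts $\zeta$, so we choose their order to make $\zeta<1$.

Set $\Delta_1=1$ and $\Delta_{i+1}=\Delta_iT_i^-/T_i^+$, and define
$$\chi(i,\uparrow)=\sum_{l=i}^\infty\Delta_l(1/T_l^+-1),\qquad\chi(i,\downarrow)=\chi(i,\uparrow)+\Delta_i.$$
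Then $\chi>0$, $\chi(i+2,\cdot)=\zeta\chi(i,\cdot)$, and
$$\chi(i,\downarrow)-\chi(i+1,\uparrow)=\Delta_i/T_i^+>0.$$
Substitution shows that $\chi$ is harmonic for both types of transition.

Let $\Psi=\sqrt\chi$. By strict concavity and periodicity, one step reduces the expectation of $\Psi$ by a uniform factor less than one. Consequently there are $\lambda<1$ and $\varepsilon_0>0$, depending only on $p$, such that
$$\mathbb E[\Psi(\text{next state})]\le\lambda\,\Psi(\text{present state})\tag{A.5}$$
whenever the transition probabilities are within $\varepsilon_0$ of the reference ones. Also $\Psi(i,\cdot)\asymp\zeta^{i/4}$. Choose an integer $C_0$ with $\lambda^{C_0}<\zeta^{1/4}$, and put $J_0=C_0r$.

**2. A Harnack inequality.** Suppose $\mathcal L_pf(y)\ge0$ at an interior vertex $y$, and $f\ge0$ at $y$ and its neighbors. For each neighbor $z$,
$$w_{yz}\psi(f(z)-f(y))\le\sum_{z'\ne z}w_{yz'}\psi(f(y)-f(z'))\le d_y\psi(f(y)).$$
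Since $d_y/w_{yz}\le5D$, this gives
$$f(z)\le\Lambda f(y),\qquad\Lambda=1+(5D)^\alpha.\tag{A.6}$$
On an inner edge we can use $\Lambda_0=1+3^\alpha$, which does not depend on $D$. Applying (A.6) to $v$, we find
$$v\ge\Lambda^{-2j-1}v(x)\quad\text{on cells of depth }j.\tag{A.7}$$

**3. Decay from parent to child.** Let $\eta=2(D-1)^{-\alpha}$, and assume $D$ is so large that $\eta\le1/(4\Lambda_0)$. Let $v_\infty$ be the maximum of $v$ on cells of depth at least $J$. For a cell $\mathsf c$, set $V(\mathsf c)=\max_{\mathsf c}(v-v_\infty)_+$. We claim that, at depths $1,\dots,J$,
$$V(\mathsf c)\le\eta\,V(\text{parent of }\mathsf c).\tag{A.8}$$

This is clear at depth $J$, and we use backward induction. Suppose $V(\mathsf c)>0$, and let $y$ maximize $v$ on $\mathsf c$. By induction, the children of $\mathsf c$ have values at most $v_\infty+\eta V(\mathsf c)$. Thus every edge from $y$ to a child or terminal carries strictly positive outward current, and there is at least one such edge. An inner edge carries nonnegative outward current.

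Conservation at $y$ forces the edge from the parent to end at $y$. The other $D-1$ edges at $y$ in that bundle have the same weight and lead to children. Therefore
$$(D-1)\big((1-\eta)V(\mathsf c)\big)^{p-1}\le V(\text{parent of }\mathsf c)^{p-1},$$
which proves (A.8).

Next we bound $v_\infty$, assuming $J\ge2r$. By (A.8), the function
$$f=v_\infty+\eta^{J-r}v(x)-v$$
is nonnegative at depths at least $J-r$ and at the terminals. Start at a vertex of depth at least $J$ where $v=v_\infty$, and descend through the levels to $o$. This path has at most $2r$ edges, and its cells have depth greater than $J-r$. So (A.6) applies along it, and
$$v_\infty\le f(o)\le\Lambda^{2r}\eta^{J-r}v(x).$$
Given $D$, choose an integer $C_1>C_0+1$ so large that, with $J=C_1r$, the right side is at most $\eta\Lambda^{-2J_0-1}v(x)$. Combining (A.7) and (A.8), for every cell $\mathsf c$ of depth at most $J_0$ we obtain
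$$\max_{\text{children of }\mathsf c}v\le2\Lambda_0\eta\,\min_{\mathsf c}v.\tag{A.9}$$

**4. How the current splits.** Consider a cell of depth at most $J_0$. By (A.9), each edge of weight $w$ from a vertex $y$ of the cell to a child or terminal carries positive outward current
$$(1+O(\eta))\,w\,v(y)^{p-1}.$$
The implied constant depends only on $p$. In this step, $o(1)$ denotes quantities tending to zero as $D\to\infty$ and $\theta\to1$, uniformly in $r$ and in the cell.

Take such a cell, other than the root, at an odd level $i$. Suppose its parent edge ends at the lower vertex $y$, and let $y'$ be the upper vertex. Conservation at $y'$ reads
$$\psi(v(y)-v(y'))=b'\psi(v(y')),\qquad b'=b+o(1).$$
Thus $v(y)=(1+b'^{\alpha})v(y')$, and the upward outflow is $\theta^i(\hat b+o(1))v(y)^{p-1}$. The downward outflow, through the $D-1$ remaining edges at $y$, is $\theta^i(a+o(1))v(y)^{p-1}$. The fraction continuing upward is therefore $T_i^++o(1)$.

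For entry at the upper vertex, the same calculation gives the downward fraction $T_i^-+o(1)$. At an even level there is one vertex, and the upward and downward outflows are in the ratio $(a+o(1)):(b+o(1))$. Fix $D$ and $\theta_0$ so that all these fractions are within $\varepsilon_0$ of the reference probabilities. This also fixes $C_1$.

**5. Following the current.** Release a particle at the root. It leaves each cell along an edge to a child or terminal, chosen in proportion to the current. Stop it at a terminal or after $J_0$ steps. Since the explored cells form a tree and the total current is one, the probability of using an edge available in these steps equals its current.

Every step after the first satisfies (A.5). If $x$ has level $i$, it follows that
$$\mathbb E[\Psi(\text{state after step }j);\ \text{step }j\text{ is taken}]\le C\lambda^{j-1}\zeta^{i/4},$$
where $C$ depends only on $p$.

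Arrival at $o$ is the state $(1,\downarrow)$. Summing over $j$ shows that it has probability at most $C'\zeta^{i/4}$. This is at most $1/6$ for $i\ge i_0(p)$. The probability that step $J_0$ is taken is at most $C'\lambda^{J_0}\zeta^{-r/4}$, which is at most $1/6$ for large $r$.

So the particle reaches $o'$ with probability at least $2/3$. All currents into the terminals are nonnegative and they sum to one, which proves the proposition. ∎

### A.4. Proofs for Section 2.2

*Proof of Theorem 2.4.* We use doubles of tower families. Let $U$ be $M$-harmonic in the interior of the tower, with $U(o)=0$ and $U(o')=1$. Call a copy *unlabeled* if its interior contains no label. By (R1) and (R3), on an unlabeled copy every $M$-extension satisfies
$$u=(1-U)\,u(\text{foot})+U\,u(\text{tip}).\tag{A.10}$$
All but at most $2m$ copies are unlabeled.

**1. Rules outside the family $M_p$.** Take the towers of Proposition 3.1 and a large constant $A$. Attach to each $y\in Y_r$ a leaf of weight $Ad_y$, and attach to $o$ a leaf of weight $A\operatorname{vol}(Y_r)$, using the original degrees. Lemma A.3 gives a tower family. Extend $U_r$ by giving each leaf the value of its neighbor.

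In class $S_i$, let $E_i$ consist of the hub and its new leaves in unlabeled copies. Let $E_i'$ consist of $Y_r$ and its new leaves in unlabeled copies. As $r\to\infty$ and then $A\to\infty$, each of these four sets has measure tending to $1/4$. Fix $A$ so that each has measure at least $1/5$ for large $r$.

By (A.10), $u$ is constant on each set. On $E_1,E_2',E_1',E_2$ its values are
$$u(o_1)+s\,(u(o_2)-u(o_1)),\qquad s=0,\ 1-s_r,\ s_r,\ 1,$$
respectively. Since $0\le1-s_r\le s_r$, the value on $E_2'$ lies between the values on $E_1$ and $E_1'$. Every threshold therefore misclassifies one of these sets entirely. This holds for every placement of the labels.

**2. The rule $M_p$, with $p\ne2$.** Use the ratchet of Proposition 3.2. It satisfies (T1), since $|\Omega|\le N^4=e^{O(r)}$. Enter level $1$ at a uniform cell and ascend using uniform generators. Lemma A.3(a) applies to this path with $\vartheta=\theta^{2/3}$, so we have a tower family.

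The volume of level $i$ is comparable to $|\Omega|\theta^i$, with absolute constants, and the terminals have volume $O(|\Omega|)$. For large $r$, the probability that a given label lies at a hub or below level $i_0$ is thus at most $Ci_0(1-\theta)$. Choose a rational $\theta\in[\theta_0,1)$ close enough to $1$. Then, for large $r$, with probability at least $1-\varepsilon/2$ the labels lie in distinct copies at levels at least $i_0$. Assume that this happens.

Let $u$ be an $M_p$-extension. The sources $\mathcal L_pu$ are nonnegative on $\Gamma_1$, nonpositive on $\Gamma_2$, and sum to zero. Let $q$ be their sum over $\Gamma_1$. If $q=0$, then $u$ is constant and every threshold has error $1/2$. If $q>0$, we claim that
$$u(o_1)<u(o_2).\tag{A.11}$$

Suppose not, and normalize $u$ so that $0=u(o_1)\ge u(o_2)$. In each copy, let $\tilde u$ solve the equation with the same interior source as $u$ and zero values at both terminals. The comparison principle gives $u\le\tilde u$. The two functions agree at $o_1$, so the current into $o_1$ is no larger for $u$ than for $\tilde u$.

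By Proposition 3.2 and homogeneity, the current of $\tilde u$ into $o_1$ is:

- at most $q/3$ in total from the labeled copies in $S_1$, whose foot is $o_1$;
- at most $-2q/3$ in total from the labeled copies in $S_2$, whose tip is $o_1$;
- zero from the unlabeled copies.

The net current of $u$ into $o_1$ is thus negative. This contradicts $\mathcal L_pu(o_1)=0$ and proves (A.11).

The profile $U$ of the ratchet is the lift of the $p$-harmonic function on the path whose weights are the $c_i$ and the inner weights. Current is constant on that path, so the increments at level $i$ are comparable to a common multiple of $\theta^{-\alpha i}$. For large $r$ it follows that
$$U\le C\theta^{\alpha r/2}<\tfrac12\quad\text{on levels }i\le r/2.$$
The hubs and these levels of the unlabeled copies have total measure $1-o(1)$. On this set, (A.10) and (A.11) show that every value of $u$ in class 1 is smaller than every value in class 2. Every threshold classifier therefore has error at least $1/2-o(1)$.

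**3. Removing the weights.** Since $\theta$ is rational, multiplication by a factor $e^{O(r)}$ makes all weights of the ratchet integers. Replace each edge of weight $w$ by $w$ disjoint paths of two unit edges. Then attach $Ad_y$ unit leaves to each original interior vertex $y$, where $A$ is a large fixed integer.

The resulting towers are simple and unweighted. They form a tower family by Lemma A.3, with the random path choosing uniformly among the parallel paths.

The new midpoints have total measure at most $1/A$. For $A$ large in terms of $m$ and $\varepsilon$, with probability at least $1-\varepsilon$ the labels lie in distinct copies, each at an original vertex of level at least $i_0$ or at one of its leaves.

A labeled leaf passes its source to its neighbor, and an unlabeled leaf has the value of its neighbor. Eliminating the unlabeled midpoints recovers the original edges, with all weights multiplied by $2^{1-p}$. So the restriction of an $M_p$-extension to the original vertices is covered by Part 2. Every threshold has error at least $1/2-1/A-o(1)$, which is at least $1/2-\varepsilon$ for $A$ and $r$ large. ∎
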